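# The Worst-Case Maximal Information Coefficient at Rank $R^2\ge 1-\delta$ Is $1-\Theta(\delta^{2/5}/\log(1/\delta))$

Claude

*Autonomous unpublished manuscript*

## 1 Overview

Reshef et al. [1] proposed the maximal information coefficient (MIC) as a score that tracks $R^2$ on noisy functional relationships, whatever the function. Their theorem in this direction [1, supplement, Theorem 5] concerns $Y=f(X)+E_h$, with $X$ and $E_h$ uniform, and has the form

$$\mathrm{MIC}\ \ge\ 1-C(f,h)\sqrt{1/R^2-1}-o(1). \tag{1}$$

The factor $C(f,h)$ is large when $f$ crosses the median of $Y$ often or with small slope. We determine what can be guaranteed when no dependence on $f$ is allowed.

- We recall the population value $\mathrm{MIC}_*$ of MIC. We also define the *rank $R^2$*, in which Spearman's correlation between $f(X)$ and $Y$ replaces Pearson's. (Section 2)
- We establish the following results. (Section 3)
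  - If $Y$ is continuous and the rank $R^2$ is at least $1-\delta$, then $\mathrm{MIC}_*\ge 1-O(\delta^{2/5}/\log(1/\delta))$. The constant is the same for all functions, distributions of $X$ and noise models. (Theorem 1)
  - As $\delta\to0$, this order is optimal, including the logarithm, even for increasing functions with the uniform noise of [1]. (Theorem 2)
  - A deterministic version holds for data sets without ties and piecewise monotone $f$, with an extra term for the limit on grid size. (Theorem 3)
  - With Chatterjee's coefficient $\xi$ in place of the rank $R^2$, the optimal exponent is $3/4$. Here our bounds differ by a power of a logarithm. (Theorem 4)
  - At a given Pearson $R^2\in(0,1)$ in the model of [1], $\mathrm{MIC}_*$ has infimum $0$ and maximum $\min\{1,\sqrt{R^2/(3(1-R^2))}\}$. So (1) has no function-free version in terms of Pearson's $R^2$. (Theorem 5)

The logarithm has an arithmetic source. A grid with $k$ nearly equal rows has its lines near the quantiles $j/k$. For different primes $k$ these quantiles are all different, so noise that spoils one such grid does little to the others. In the other direction, the identity $\sum_{d\mid k}\Lambda(d)=\log k$ shows how to place noise so that each grid loses a fixed fraction of its normalizer $\log k$.

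As far as we know, (1) has not been improved. Later work introduced $\mathrm{MIC}_*$ and studied its estimation [2, 3], ruled out perfect equitability under a broad noise model [4], and formalized and simulated approximate equitability [5, 6]. Chatterjee [7] showed that noisy relationships can have MIC tending to 1. Foster and Grassberger [8] bounded mutual information from below in terms of Spearman's correlation, but large mutual information does not force MIC to be near 1. Sharp comparisons are known for other pairs of rank statistics, such as Spearman's and Chatterjee's [9]. Our use of disjoint intervals at well-separated fractions is borrowed from the large sieve [10].

Our results concern the exact MIC, not its heuristic approximation. They are worst-case results: for a fixed $f$ with $C(f,h)$ bounded, (1) has the better exponent.

## 2 Materials and methods: main definitions

Logarithms are natural, and $H_b$ is the binary entropy function. The letters $c,C$ and all implied constants denote positive absolute constants.

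### 2.1 Definitions of MIC and its population value

For a grid $G$ with at least two rows and two columns, possibly empty, let $\|G\|$ be the smaller of its two dimensions.

**Definition 2.1** ([1, 2]). For a finite set $D\subset\mathbb R^2$ and a budget $B$, $\mathrm{MIC}(D)$ is the maximum of $I(D|_G)/\log\|G\|$ over grids with fewer than $B$ cells. For real random variables $X,Y$ and $\kappa\in\{2,3,\dots,\infty\}$, let

$$\mathrm{MIC}_*^{\kappa}(X,Y)=\sup_{\|G\|\le\kappa}\frac{I((X,Y)|_G)}{\log\|G\|}.$$

Here $|_G$ denotes the distribution induced on the cells of $G$. We write $\mathrm{MIC}_*=\mathrm{MIC}_*^\infty$. The case $\kappa=2$ is the population form of the maximum edge value of [1].

### 2.2 Definitions of the measures of noise

Throughout, $Y$ has a continuous distribution function $F_Y$, so $U=F_Y(Y)$ is uniform on $[0,1]$. The *rank* of a real random variable $Z$ is

$$F_Z(Z-)+W\,\big(F_Z(Z)-F_Z(Z-)\big),$$

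where $W$ is an independent uniform variable on $[0,1]$ that breaks ties. The rank is always uniform on $[0,1]$.

**Definition 2.2.** Given a measurable $f$, let $V$ be the rank of $f(X)$. The *rank $R^2$* is $R_s^2$, where

$$R_s=\operatorname{corr}(U,V)=1-6\,\mathbb E(U-V)^2 .$$

We keep $R$ for the Pearson correlation between $f(X)$ and $Y$.

**Definition 2.3** ([7, 11]). Let $U'$ be a conditionally independent copy of $U$ given $X$. *Chatterjee's coefficient* is

$$\xi=6\int_0^1\operatorname{Var}\big(\Pr[U\le t\mid X]\big)\,dt=1-3\,\mathbb E|U-U'| .$$

**Definition 2.4.** The *uniform-noise model* consists of the pairs $(X,f(X)+E_h)$, where $f:[0,1]\to[0,1]$ is measurable, $X$ is uniform on $[0,1]$, and $E_h$ is independent of $X$ and uniform on $[-h,h]$.

An increasing affine change of the $y$-axis affects none of these quantities. We may therefore take $h=1$ and let $f$ be any bounded measurable function.

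Our bounds use the functions

$$\Phi_\kappa(\delta)=\frac{\delta^{2/5}}{\log\min\{\kappa,\ e+1/\delta\}},\qquad \Phi_\kappa(0)=0,\qquad \Phi=\Phi_\infty .$$

They are increasing in $\delta$, and multiplying $\delta$ by a constant changes them by at most a constant factor.

## 3 Proofs about MIC and $R^2$

### 3.1 Preliminaries

Let $Q$ partition the $y$-axis into $k\ge2$ intervals, called bins. Its *loss* is

$$\log k-I(X;Q(Y))=\big[\log k-H(Q(Y))\big]+H(Q(Y)\mid X).$$

Both terms on the right are nonnegative, and we call the first the *imbalance*. The $j$-th *cut* of $Q$ is the quantile $t_j$ equal to the total mass of the first $j$ bins. Partitions of the $x$-axis are treated symmetrically.

**Lemma 3.1** (cf. [2]). *The number $1-\mathrm{MIC}^\kappa_*$ is the infimum of $\mathrm{loss}(Q)/\log k$ over partitions $Q$ of either axis into $k$ bins, where $2\le k\le\kappa$.*

*Proof.* Data processing gives $I(P(X);Q(Y))\le I(X;Q(Y))$ for every column partition $P$, and equality is approached as $P$ is refined. The same holds with the axes exchanged. □

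The imbalance is the Kullback–Leibler divergence of the bin masses from the uniform distribution. Suppose it is at most $\eta$. Pinsker's inequality [12] then bounds their total variation distance by $\sqrt{\eta/2}$. Divergence also dominates squared Hellinger distance, and it does not increase when bins are merged. Hence

$$|t_j-j/k|\le\sqrt{\eta/2},\qquad \big|\sqrt{t_j}-\sqrt{j/k}\big|\le\sqrt\eta . \tag{2}$$

We will use the standard bounds [13]

$$4\theta(1-\theta)\le H_b(\theta)/\log 2\le2\sqrt{\theta(1-\theta)} . \tag{3}$$

The letter $p$ always denotes a prime, and $\varphi$ is Euler's function. The von Mangoldt function $\Lambda(d)$ equals $\log p$ if $d>1$ is a power of $p$, and is zero otherwise. We need the following classical facts [14, Chapter XXII], for $K\ge2$:

$$\sum_{d\mid k}\Lambda(d)=\log k,\qquad \sum_{d\le K}\frac{\Lambda(d)}d=\log K+O(1),\qquad \sum_{p\le K}\frac{\log p}p=\log K+O(1).$$

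Also, each of $[2,K]$ and $(K/2,K]$ contains $\Theta(K/\log K)$ primes. Partial summation gives

$$\sum_{p\le K}\frac{\log^2p}{p}=\Theta(\log^2K),\qquad \sum_{p\le K}p^{-1/2}=O\Big(\frac{\sqrt K}{\log K}\Big).$$

**Remark 3.2.** Statements about $\mathrm{MIC}_*$ describe large i.i.d. samples $D_n$ whenever $B\to\infty$ and $B=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. See [2, 3] for the history of this convergence. For completeness, we give a standard argument in the style of [15].

Unions of cells of grids with fewer than $B$ cells pick out at most $B^2(n+1)^B2^B$ subsets of any $n$ points. Put $\tau=n^{-\varepsilon/3}$. By the Vapnik–Chervonenkis inequality, the probability that the empirical and true measures differ by more than $\tau$ on some such union is at most $8B^2(n+1)^B2^Be^{-n\tau^2/32}$. This is summable in $n$. Outside that event, the two mutual informations on every such grid differ by at most $3(\tau\log B+H_b(\tau))=o(1)$. Thus $\mathrm{MIC}(D_n)\to\mathrm{MIC}_*$ almost surely.

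### 3.2 A rank $R^2$ near 1 forces an MIC near 1

**Theorem 1.** *Let $X,Y$ be real random variables with $Y$ continuous, and let $f$ be measurable. For every $2\le\kappa\le\infty$,*

$$\mathrm{MIC}_*^\kappa(X,Y)\ \ge\ 1-C\,\Phi_\kappa(1-R_s^2).$$

*In addition,*

$$\mathrm{MIC}_*\ \ge\ \mathrm{MIC}_*^{\kappa=2}\ \ge\ \max\big\{1-1.36\,(1-|R_s|)^{2/5},\ \ 0.24\,R_s^2\big\}. \tag{4}$$

For example, $R_s\ge0.99$ implies $\mathrm{MIC}_*\ge0.78$. We first bound the cost of a single grid line in mean square. We then average over a family of grids whose lines are spread over disjoint intervals.

#### 3.2.1 Bounding the cost of one grid line

In Lemmas 3.3 and 3.4 and Proposition 3.5, $(V,U)$ is any pair of uniform variables on $[0,1]$. Losses refer to this pair, with the $U$-axis partitioned. Define

$$\ell(t)=H\big(\mathbf 1\{U>t\}\mid V\big).$$

**Lemma 3.3.** $\displaystyle\int_0^1\ell(t)^2\,dt\le\frac{\pi^2}{3}\,\mathbb E(U-V)^2 .$

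*Proof.* Conditional entropy is at most the expected logarithmic loss of any predictor. For $\lambda>0$, predict the event $U>t$ with probability $1/(1+e^{-\lambda(V-t)})$. The logarithmic loss is almost surely

$$\log\big(1+e^{-\lambda|V-t|}\big)+\lambda|V-t|\,\mathbf 1\{t\text{ is between }U\text{ and }V\}.$$

Since $V$ is uniform and $\int_0^\infty\log(1+e^{-z})\,dz=\pi^2/12$, the first term has mean at most $\pi^2/(6\lambda)$. Write $\lambda A(t)$ for the mean of the second. Optimizing over $\lambda$ gives $\ell(t)^2\le\frac{2\pi^2}3A(t)$. By Fubini's theorem, $\int_0^1A=\frac12\mathbb E(U-V)^2$. □

This lemma does not control $\ell$ at any particular point, so we move the lines of an equipartition. To keep the imbalance small, we move them all together.

**Lemma 3.4.** *Let $0<w\le1/p$, and let $b:[0,1]\to[0,1)$ vanish exactly at $0$ and $1$. Put $J_{a,p}=[a/p,\ a/p+wb(a/p)]$. Some partition into $p$ bins has loss at most*

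$$pw^2\sum_{a=1}^{p}\Big(b\big(\tfrac ap\big)-b\big(\tfrac{a-1}p\big)\Big)^2+\sum_{a=1}^{p-1}\frac1{|J_{a,p}|}\int_{J_{a,p}}\ell . \tag{5}$$

*Proof.* For $z\in[0,1]$, use the cuts $t_a=a/p+zwb(a/p)$. They are increasing because $w\le1/p$. If $q_a$ are the bin masses, the imbalance is

$$\sum_aq_a\log(pq_a)\le\sum_aq_a(pq_a-1)=p\sum_a(q_a-1/p)^2 .$$

This is at most the first term of (5). The indicators $\mathbf 1\{U>t_a\}$ determine the bin, so its conditional entropy given $V$ is at most $\sum_a\ell(t_a)$. The average of this sum over $z$ is the second term of (5). □

#### 3.2.2 Averaging over prime numbers of rows

**Proposition 3.5.** *Suppose $\delta>0$, $\mathbb E(U-V)^2\le\delta$ and $2\le K\le\delta^{-1/10}$. There are a prime $p\le K$ and a partition $Q$ into $p$ bins such that*

$$\frac{I(V;Q(U))}{\log p}\ \ge\ 1-\frac{C\delta^{2/5}}{\log K}.$$

*Proof.* Take $w=\delta^{1/5}\le K^{-2}$ and $b(u)=\min\{u,1-u\}^{3/4}$. The exponent $3/4$ is chosen so that both of the following bounds hold:

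$$\int_0^1b'(u)^2\,du=\frac{9\sqrt2}8<2,\qquad \sum_{a=1}^{p-1}\frac1{b(a/p)}\le2p\int_0^{1/2}u^{-3/4}\,du<7p .$$

The fractions $a/p$ with $1\le a<p\le K$ are in lowest terms, so any two of them differ by at least $K^{-2}$. The intervals $J_{a,p}$ are shorter than $K^{-2}$, so they are pairwise disjoint as both $a$ and $p$ vary. Put $e_p=\sum_a\int_{J_{a,p}}\ell^2$. Lemma 3.3 gives

$$\sum_{p\le K}e_p\le\pi^2\delta/3 .$$

Let $\Delta_p$ be the loss of the partition supplied by Lemma 3.4. Applying Cauchy–Schwarz to each term of (5) gives

$$\Delta_p\le w^2\int_0^1(b')^2+\Big(\sum_a|J_{a,p}|^{-1}\Big)^{1/2}e_p^{1/2}\le2w^2+\sqrt{7p\,e_p/w}.$$

Let $S_i=\sum_{p\le K}(\log p)^i/p$. Multiply by $(\log p)/p$, sum over $p$, and use Cauchy–Schwarz once more:

$$S_2\min_{p\le K}\frac{\Delta_p}{\log p}\le\sum_{p\le K}\frac{\log p}p\Delta_p\le2w^2S_1+\sqrt{\frac{7\pi^2\delta S_2}{3w}}\le\delta^{2/5}\big(2S_1+5\sqrt{S_2}\big).$$

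The claim follows because $S_1=O(\log K)$ and $S_2=\Theta(\log^2K)$. □

*Proof of Theorem 1.* Let $V$ be the rank of $f(X)$. Replacing $V$ by $1-V$ if necessary, assume $R_s\ge0$. Given $X$, the variables $U$ and $V$ are independent, so $I(X;Q(U))\ge I(V;Q(U))$ for every $Q$. Every partition of the $U$-axis into intervals pulls back to one of the $y$-axis.

We begin with (4). Write $M=1-\epsilon$ for $\mathrm{MIC}_*^{\kappa=2}$. By Lemma 3.1, for all $t\in(0,1)$,

$$H_b(t)-\ell(t)=I(V;\mathbf 1\{U>t\})\le M\log2 .$$

By (3), $\ell(\frac12+x)\ge(\epsilon-4x^2)\log2$. Square this, integrate over $|x|\le\sqrt\epsilon/2$, and apply Lemma 3.3:

$$\tfrac8{15}(\log2)^2\,\epsilon^{5/2}\le\tfrac{\pi^2}{18}(1-R_s).$$

Hence $\epsilon\le1.36(1-R_s)^{2/5}$. Next, Pinsker's inequality gives $\operatorname{Var}(\Pr[U>t\mid V])\le\frac12M\log2$. Therefore

$$\frac{R_s}{12}=\int_0^1\operatorname{cov}\big(V,\mathbf 1\{U>t\}\big)\,dt\le\sqrt{\frac{M\log2}{24}},$$

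and so $M\ge R_s^2/(6\log2)\ge0.24R_s^2$.

For the main bound, put $\delta=1-R_s^2$, so that $\mathbb E(U-V)^2\le\delta$. The case $\delta=0$ follows from (4). The case $\delta>2^{-10}$ is trivial for large $C$. In the remaining case, apply Proposition 3.5 with $K=\min\{\kappa,\delta^{-1/10}\}$, and then Lemma 3.1. □

A condition on the marginal distribution of $Y$ lets us return to Pearson's $R^2$.

**Corollary 3.6.** *Suppose $f(X)$ and $Y$ have finite positive variances, and $Y$ has a density bounded by $A/\sigma_Y$, where $\sigma_Y^2=\operatorname{Var}Y$. Then $\mathrm{MIC}_*\ge1-C\,\Phi(A^2(1-R^2))$.*

*Proof.* Let $Z$ be the least-squares affine predictor of $Y$ from $f(X)$, and let $T=F_Y(Z)$. The density bound gives $\|U-T\|_2\le A\sqrt{1-R^2}$. Let $V$ be the rank of $T$. The monotone coupling minimizes mean squared distance, so $\|V-T\|_2\le\|U-T\|_2$. Thus the function $T$ of $X$ satisfies

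$$1-R_s^2\le12\,\mathbb E(U-V)^2\le48A^2(1-R^2).$$

Now apply Theorem 1. □

### 3.3 The bound in Theorem 1 is tight

**Theorem 2.** *There is a $\delta_0>0$ with the following property. For all $0<\delta<\delta_0$ and $2\le\kappa\le\infty$, the uniform-noise model contains a relationship, with $f$ strictly increasing and piecewise linear, such that*

$$R_s^2\ge1-\delta\qquad\text{and}\qquad\mathrm{MIC}_*^\kappa\le1-c\,\Phi_\kappa(\delta).$$

Thus the full logarithmic gain in Theorem 1 requires grids whose smaller dimension is a positive power of $1/\delta$. The order in Corollary 3.6 is also optimal: replace $Y$ by $U$ in these examples, and take the identity as the function.

#### 3.3.1 Prescribing the noise at each quantile

Let $\eta>0$ be sufficiently small, and put $L=\log(1/\eta)$. Given a step function $s:[0,1]\to(0,2\eta]$, define

$$f(x)=\int_0^x\frac{du}{s(u)},\qquad Z=f(X),\qquad Y=Z+E_1 . \tag{6}$$

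Here $s(u)$ plays the role of the noise level at quantile $u$, measured in ranks.

The variable $Z$ has distribution function $F=f^{-1}$ and density $g(z)=s(F(z))$ on $[0,f(1)]$. We set $g=0$ elsewhere. The rank of $Z$ is $X$. Since $F_Y(y)$ is the average of $F$ over $[y-1,y+1]$, both $F$ and $F_Y$ are $2\eta$-Lipschitz, and $|F-F_Y|\le2\eta$.

**Lemma 3.7.** *For $q\in\{1,2\}$, we have $\mathbb E|U-X|^q\le4^q\int_0^1s^q$.*

*Proof.* Both $U$ and $X$ lie in $[F(Z-2),F(Z+2)]$, so $|U-X|\le\int_{-2}^2g(Z+r)\,dr$. The inequalities of Jensen and Hölder give

$$\mathbb E|U-X|^q\le4^{q-1}\int_{-2}^2\!\int g(z)\,g(z+r)^q\,dz\,dr\le4^q\int g^{q+1}=4^q\int_0^1s^q .\qquad\square$$

**Lemma 3.8.** *Suppose a partition of either axis has, among its cuts, quantiles $u_1,\dots,u_r$ that are pairwise more than $2\eta$ apart. Suppose also that $[u_j-4\eta,u_j+4\eta]\subset[0,1]$, and that $s\ge s_j$ on this interval. Then the loss is at least $\frac13\sum_js_j$.*

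*Proof.* Work in the coordinates $(Z,Y)$. Let $z_j$ be the position of the cut $u_j$, so that $F(z_j)=u_j$ or $F_Y(z_j)=u_j$, according to the axis. By the Lipschitz bounds, the $z_j$ are more than 1 apart. The squares $[z_j-\frac12,z_j+\frac12]^2$ are therefore disjoint.

At a point $(z,y)$ of the $j$-th square, $|F(z)-u_j|\le3\eta$ and $|y-z|\le1$. So the joint density there is $g(z)/2\ge s_j/2$. We can therefore write the law of $(Z,Y)$ as a mixture in which the uniform law on the $j$-th square has weight $s_j/2$.

In that component the coordinates are independent and the cut bisects the square. The bin thus has entropy at least $\log2$ given the other coordinate. Revealing the component cannot increase conditional entropy, so the loss is at least $\frac{\log2}2\sum_js_j$. □

#### 3.3.2 Upper-bounding the scores of fine grids

A small amount of noise at every quantile takes care of all partitions with many bins.

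**Lemma 3.9.** *Let $K$ be an integer with $\eta^{-1/5}\le K\le\eta^{-1/2}$, and suppose $s\ge\eta/K$. Every partition of either axis into $k>K$ bins has loss at least $\frac{\eta}{45L}\log k$.*

*Proof.* The variable $Y$ is supported on an interval of length $f(1)+2$, and $f(1)\le K/\eta\le\eta^{-3/2}$. Comparing the differential entropies of $Y$ and $E_1$ gives

$$I(X;Y)\le\log\frac{f(1)+2}2\le\tfrac32L .$$

If $\log k\ge3L$, the loss is therefore at least $\frac12\log k$. If $\log k<3L$, it suffices to show that the loss is at least $\eta/15$. For this we may assume that the imbalance is at most $\eta$.

Call a bin *heavy* if its mass $q$ exceeds $2/k$. A heavy bin has $q-1/k>q/2$. By the total variation bound preceding (2), heavy bins have total mass at most $\sqrt{2\eta}$.

Divide $[0,1]$ into $N=\lfloor K/2\rfloor$ equal blocks. Each has length at least $2/K>2/k$, so a block with no cut in its interior lies in a heavy bin. There are at most $N\sqrt{2\eta}$ such blocks.

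Choose one cut from each even-numbered block that has one, leaving out block $N$. For small $\eta$ this gives at least $N/2-1-N\sqrt{2\eta}\ge K/5$ cuts. They are at distance at least $2/K>4\eta$ from each other and from 0 and 1. Lemma 3.8 with $s_j=\eta/K$ shows that the loss is at least $\eta/15$. □

#### 3.3.3 Upper-bounding the scores of coarse grids

*Proof of Theorem 2.* Let $K=\min\{\kappa,\lfloor\eta^{-1/4}/2\rfloor\}$. For each reduced fraction $a/d\in(0,1)$ with $d\le K$, let

$$W_{a/d}=[a/d-\sqrt\eta,\ a/d+\sqrt\eta].$$

Since $K^{-2}\ge4\sqrt\eta$, these windows are disjoint and lie in $(0,1)$. Use (6) with

$$s=3\eta^{5/4}+\frac\eta{\log K}\sum_{a/d}\frac{\Lambda(d)}{\varphi(d)}\,\mathbf 1_{W_{a/d}} .$$

Because $\Lambda(d)\le\log K$, we have $s\le2\eta$, as required.

We first bound $R_s$. There are $\varphi(d)$ windows with denominator $d$, and $\varphi(d)\ge d/2$ for prime powers. Hence

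$$\int_0^1s^2\le18\eta^{5/2}+\frac{4\eta^{5/2}}{\log^2K}\sum_{d\le K}\frac{\Lambda(d)^2}{\varphi(d)}\le18\eta^{5/2}+\frac{8\eta^{5/2}}{\log K}\sum_{d\le K}\frac{\Lambda(d)}d=O(\eta^{5/2}).$$

Lemma 3.7 now gives $1-R_s^2\le12\,\mathbb E(U-X)^2\le C_0\eta^{5/2}$ for an absolute constant $C_0$. We set $\eta=(\delta/C_0)^{2/5}$.

Next, consider a partition of either axis into $k\le K$ bins. If its imbalance exceeds $\eta$, its loss exceeds $\eta\log k/\log K$. Otherwise, (2) and the inequality $\sqrt{\eta/2}+4\eta\le\sqrt\eta$ show that

$$[t_j-4\eta,\ t_j+4\eta]\subset W_{j/k}\qquad(1\le j<k).$$

For each divisor $d>1$ of $k$, exactly $\varphi(d)$ of the fractions $j/k$ have reduced denominator $d$. By Lemma 3.8, the loss is at least

$$\frac\eta{3\log K}\sum_{d\mid k}\Lambda(d)=\frac{\eta}{3\log K}\,\log k .$$

If $K=\kappa$, no other partitions need to be considered. If $K<\kappa$, then $K=\lfloor\eta^{-1/4}/2\rfloor$, so $s\ge\eta/K$ and $L\le5\log K$. Lemma 3.9 then covers every $k>K$. In both cases Lemma 3.1 yields

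$$1-\mathrm{MIC}_*^\kappa\ \ge\ \frac\eta{225\log K}\ \ge\ c\,\Phi_\kappa(\delta),$$

where the last step uses $K\le\min\{\kappa,1/\delta\}$ for small $\delta$. □

### 3.4 The lower bound extends to finite data sets

**Theorem 3.** *Let $D=\{(x_i,y_i)\}_{i=1}^n$, and let $f$ be monotone on each of $m$ intervals that partition the $x$-axis. Suppose the $y_i$ are distinct and the $f(x_i)$ are distinct, and let $R_s$ be the sample Spearman correlation between them. If $4<B\le n$, then*

$$\mathrm{MIC}(D)\ \ge\ 1-C\,\Phi\big(1-R_s^2+(m/B)^{5/3}\big).$$

For the budgets in Remark 3.2, which include the default $B=n^{0.6}$, Theorem 2 shows that the dependence on $R_s$ has the optimal order. We do not claim this for the term in $m/B$.

*Proof.* Put $\delta=1-R_s^2+(4m/B)^{5/3}$. We may assume $R_s\ge0$ and $\delta\le2^{-10}$. Then

$$n\ge B\ge4m\delta^{-3/5}\ge8\delta^{-1/2}.$$

Let $u_i,v_i\in\{1/n,\dots,1\}$ be the normalized ranks of $y_i$ and $f(x_i)$. Choose $i$ uniformly at random. Spearman's formula gives $\mathbb E(u_i-v_i)^2\le(1-R_s)/6\le\delta/6$.

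Split $(0,1]$ into $N=\lceil3\delta^{-1/2}\rceil$ right-closed blocks, each of length at most $1/N+1/n$, whose endpoints are multiples of $1/n$. Given $i$, draw $U$ uniformly from $(u_i-1/n,u_i]$. Independently, draw $V$ uniformly from the block containing $v_i$. Then $U$ and $V$ are uniform on $[0,1]$, and

$$\|U-V\|_2\le\sqrt{\delta/6}+\frac1N+\frac2n\le\Big(\frac1{\sqrt6}+\frac13+\frac14\Big)\sqrt\delta\le\sqrt\delta .$$

Proposition 3.5 gives a prime $p\le\delta^{-1/10}$ and a partition $Q$ into $p$ bins with $I(V;Q(U))\ge(1-C\Phi(\delta))\log p$.

On each monotone piece of $f$, the block containing $v_i$ varies monotonically with $x_i$. So some partition $P$ into $mN$ columns determines the block, and $I(P(x_i);Q(U))\ge I(V;Q(U))$.

Round each cut of $Q$ down to a multiple of $1/n$. The result $Q'$ is a partition of the data into $p$ rows. The value $Q(U)$ is determined by $Q'(U)$ and $p-1$ events, each of probability at most $1/n$. Rounding therefore reduces the mutual information by at most

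$$pH_b(1/n)\le\delta^{-1/10}H_b(\delta^{3/5})=O\big(\delta^{1/2}\log(1/\delta)\big)=O(\Phi(\delta)).$$

The grid $(P,Q')$ has smaller dimension $p$, and it has $mNp<4m\delta^{-3/5}\le B$ cells. □

### 3.5 For Chatterjee's coefficient the optimal exponent is $3/4$

An MIC of 1 does not imply that $\xi$ is near 1, as the examples in [7] show. The converse implication does hold, at the following rate.

**Theorem 4.** *The following statements hold for all sufficiently small $\gamma>0$.*

1. *If $Y$ is continuous and $\xi\ge1-\gamma$, then $\mathrm{MIC}_*\ge1-C\gamma^{3/4}\log^{3/4}(1/\gamma)$.*
2. *Some relationship in the uniform-noise model, with $f$ strictly increasing and piecewise linear, has $\xi\ge1-\gamma$ and $\mathrm{MIC}_*\le1-c\,\gamma^{3/4}\log^{-1/2}(1/\gamma)$.*

*Proof of 1.* Take $V=U'$ as in Definition 2.3. As in Theorem 1, it suffices to find a partition with small loss for $(V,U)$. Fano's inequality gives $\ell(t)\le H_b(\Pr[t\text{ is between }U\text{ and }V])$. By concavity,

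$$\int_0^1\ell\le H_b(\mathbb E|U-V|)\le H_b(\gamma).$$

Put $K=H_b(\gamma)^{-1/4}$ and $u^*=\min\{u,1-u\}$. Apply Lemma 3.4 to each prime $p\in(K/2,K]$, with $w=K^{-3/2}$ and $b(u)=\sqrt{u^*}$. The first term of (5) is at most

$$2w^2\sum_{a\le p}\big(\sqrt a-\sqrt{a-1}\big)^2=O(K^{-3}\log K).$$

Since $(a/p)^*\ge1/K$, we have $K^{-2}\le|J_{a,p}|\le(a/p)^*/K$. So every $J_{a,p}$ containing a given point $t$ has length within a factor 2 of $wb(t)$. The left endpoints are at least $K^{-2}$ apart, so at most $1+2wb(t)K^2$ of these intervals contain $t$. Bounding one reciprocal length by $K^2$ and the others by $2/(wb(t))$ gives

$$\sum_{a,p}\frac{\mathbf 1\{t\in J_{a,p}\}}{|J_{a,p}|}\le5K^2 .$$

The second term of (5), averaged over our $\Theta(K/\log K)$ primes, is therefore $O(H_b(\gamma)K\log K)$. For some $p$, the loss divided by $\log p$ is

$$O\big(K^{-3}+KH_b(\gamma)\big)=O\big(H_b(\gamma)^{3/4}\big).\qquad\square$$

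*Proof of 2.* With $\eta$ and $L$ as in Section 3.3, let $K=\lfloor\eta^{-1/3}L^{2/3}\rfloor$. Use (6) with $s=\eta$ on the union of the windows

$$W_p=\big\{u:\ |\sqrt u-p^{-1/2}|\le3\sqrt\eta\big\}\subset(0,1),\qquad p\le K,$$

and with $s=\eta/K$ elsewhere. Each $W_p$ has length $12\sqrt{\eta/p}$. By Lemma 3.7,

$$1-\xi\le6\,\mathbb E|U-X|\le24\int_0^1s=O\Big(\frac\eta K+\frac{\eta^{3/2}\sqrt K}{\log K}\Big)=O(\eta^{4/3}L^{-2/3}).$$

Consider a partition of either axis into $k\le K$ bins, and choose a prime $p\mid k$. If the imbalance is at most $\eta$, then by (2) the cut $t=t_{k/p}$ satisfies $|\sqrt t-p^{-1/2}|\le\sqrt\eta$. Hence $[t-4\eta,t+4\eta]\subset W_p$, and Lemma 3.8 gives loss at least $\eta/3$. The same bound is immediate if the imbalance exceeds $\eta$. Note that $\log k\le L$ here.

Lemma 3.9 covers $k>K$, so $1-\mathrm{MIC}_*\ge\eta/(45L)$. To finish, take $\eta=c'\gamma^{3/4}\log^{1/2}(1/\gamma)$ with $c'$ a small constant. □

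### 3.6 Pearson's $R^2$ alone bounds MIC only from above

**Theorem 5.** *Fix $0<R^2<1$. Over all relationships in the uniform-noise model with this Pearson $R^2$,*

$$\inf\mathrm{MIC}_*=0,\qquad\max\mathrm{MIC}_*=\min\Bigg\{1,\ \sqrt{\frac{R^2}{3(1-R^2)}}\Bigg\}.$$

Take $h=1$, $Z=f(X)$ and $\sigma^2=\operatorname{Var}Z$. Then $R^2=\sigma^2/(\sigma^2+1/3)$, so the square root in the theorem equals $\sigma$. We bound the scores of all grids in three lemmas. The first uses the link between uniform noise and randomly shifted quantizers [16].

**Lemma 3.10.** $I(X;Y)\le\pi\sigma/(2\sqrt3)<\sigma\log3$.

*Proof.* Assume $\mathbb EZ=0$, and put $q(y)=F_Z(y+1)-F_Z(y-1)$. The density of $Y$ is $q/2$, so $I(X;Y)=-\frac12\int q\log q$.

Fix $r\in[0,2)$. The numbers $q(r+2j)$, $j\in\mathbb Z$, are the bin probabilities of $Z$ for the thresholds $r+2j+1$. Their entropy is at most $\sum_jH_b(F_Z(r+2j+1))$. Integrating over $r$ gives $I(X;Y)\le\frac12\int H_b(F_Z(t))\,dt$.

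Now predict $Z>t$ with probability $1/(1+e^{\lambda t})$, as in Lemma 3.3. Integrating the expected logarithmic loss over $t$ gives

$$\int H_b(F_Z(t))\,dt\le\frac{\pi^2}{6\lambda}+\frac{\lambda\sigma^2}2 .$$

The minimum of the right side over $\lambda$ is $\pi\sigma/\sqrt3$. □

**Lemma 3.11.** *If $P$ has two columns, then $I(P(X);Y)\le\sigma\log2$.*

*Proof.* Let the columns have masses $\theta$ and $1-\theta$, which we may assume are positive. Let $Z_0,Z_1$ be independent, with the conditional laws of $Z$ in the two columns. Decomposing the variance of $Z$ gives $\sigma^2\ge\theta(1-\theta)\,\mathbb E(Z_0-Z_1)^2$. So the total variation distance $\tau$ between the two conditional laws of $Y$ satisfies

$$\tau\le\tfrac12\mathbb E|Z_0-Z_1|\le\frac\sigma{2\sqrt{\theta(1-\theta)}} .$$

These two laws share a component of mass $1-\tau$. The event that $Y$ comes from this component is independent of the column, and on that event $Y$ carries no information about the column. Thus $I(P(X);Y)\le\tau H_b(\theta)$, and (3) completes the proof. □

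**Lemma 3.12.** *If $Q$ has two rows, then $I(X;Q(Y))\le\sigma\log2$.*

*Proof.* Let $\psi$ be the conditional probability of the upper row given $X$. Write $\theta$ for its mean and $v$ for its standard deviation. We may assume $v>0$. Since $\psi$ is a $\frac12$-Lipschitz function of $Z$, we have $v\le\sigma/2$. Since $0\le\psi\le1$, we have $v^2\le\theta(1-\theta)$.

Put $r(x)=\log(1+x^2)/x$. Jensen's inequality, with weights $\psi/\theta$ and $(1-\psi)/(1-\theta)$, gives

$$I(X;Q(Y))=\mathbb E\Big[\psi\log\frac\psi\theta+(1-\psi)\log\frac{1-\psi}{1-\theta}\Big]\le v\Big[r\Big(\frac v\theta\Big)+r\Big(\frac v{1-\theta}\Big)\Big].$$

The two arguments of $r$ have product at most 1. Let $x$ be the largest of these two arguments and 1. The function $r$ is increasing on $(0,1]$, so the last bracket is at most

$$r(x)+r(1/x)=\frac{H_b(\theta')}{\sqrt{\theta'(1-\theta')}},\qquad\theta'=\frac1{1+x^2}.$$

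By (3), this is at most $2\log2$. □

*Proof of Theorem 5.* Lemmas 3.10–3.12 and Lemma 3.1 give $\mathrm{MIC}_*\le\min\{1,\sigma\}$.

For equality, take $f=2\sigma\,\mathbf 1\{x>1/2\}$ and split the $x$-axis at $1/2$. With probability $\min\{1,\sigma\}$, the value of $Y$ identifies the column. Otherwise it lies in the overlap of the two conditional supports, where the columns are equally likely. A grid with two columns and three rows therefore scores $\min\{1,\sigma\}$. For $\sigma\ge1$, this is the two-block example of [7].

For the infimum, take $f=\sigma(\theta(1-\theta))^{-1/2}\,\mathbf 1\{x>1-\theta\}$. Then $\operatorname{Var}Z=\sigma^2$, while $\mathrm{MIC}_*\le H_b(\theta)/\log2$. This tends to 0 as $\theta\to0$. □

## References

[1] D. Reshef, Y. Reshef, H. Finucane, S. Grossman, G. McVean, P. Turnbaugh, E. Lander, M. Mitzenmacher, and P. Sabeti, "Detecting novel associations in large data sets," *Science*, vol. 334, pp. 1518–1524, 2011, with Supporting Online Material.

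[2] Y. Reshef, D. Reshef, H. Finucane, P. Sabeti, and M. Mitzenmacher, "Measuring dependence powerfully and equitably," *Journal of Machine Learning Research*, vol. 17, 2016.

[3] J. Lazarsfeld and A. Johnson, "Consistency of the maximal information coefficient estimator," arXiv:2107.03836, 2021.

[4] J. Kinney and G. Atwal, "Equitability, mutual information, and the maximal information coefficient," *Proceedings of the National Academy of Sciences*, vol. 111, pp. 3354–3359, 2014.

[5] Y. Reshef, D. Reshef, P. Sabeti, and M. Mitzenmacher, "Equitability, interval estimation, and statistical power," *Statistical Science*, vol. 35, 2020.

[6] D. Reshef, Y. Reshef, P. Sabeti, and M. Mitzenmacher, "An empirical study of the maximal and total information coefficients and leading measures of dependence," *Annals of Applied Statistics*, vol. 12, pp. 123–155, 2018.

[7] S. Chatterjee, "A new coefficient of correlation," *Journal of the American Statistical Association*, vol. 116, pp. 2009–2022, 2021.

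[8] D. Foster and P. Grassberger, "Lower bounds on mutual information," arXiv:1008.0817, 2010.

[9] J. Ansari and M. Rockel, "The exact region and an inequality between Chatterjee's and Spearman's rank correlations," arXiv:2506.15897, 2025.

[10] P. Gallagher, "The large sieve," *Mathematika*, vol. 14, pp. 14–20, 1967.

[11] H. Dette, K. Siburg, and P. Stoimenov, "A copula-based non-parametric measure of regression dependence," *Scandinavian Journal of Statistics*, vol. 40, pp. 21–41, 2013.

[12] T. Cover and J. Thomas, *Elements of Information Theory*. Wiley, 2006.

[13] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *Journal of Inequalities in Pure and Applied Mathematics*, vol. 2, no. 2, 2001.

[14] G. Hardy and E. Wright, *An Introduction to the Theory of Numbers*, 6th ed. Oxford University Press, 2008.

[15] G. Lugosi and A. Nobel, "Consistency of data-driven histogram methods for density estimation and classification," *Annals of Statistics*, vol. 24, pp. 687–706, 1996.

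[16] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Transactions on Information Theory*, vol. 38, pp. 428–436, 1992.
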